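\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\argmin}{\mathop{\rm argmin}}

\title{\bf Variance Reduction for Variational Inequalities\\ without a Fixed Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods for finite-sum variational inequalities (VIs) can use a Bregman distance, but their analyses need a fixed norm in which the distance-generating function is strongly convex and the components are mean-square Lipschitz. We remove this norm. The mean-square condition is assumed only infinitesimally, in the Hessian metric of the distance-generating function. This covers relatively Lipschitz and area-convex components. A multiscale recursive method, with one ordinary Bregman step per iteration, then solves monotone VIs with $\widetilde O(n+\sqrt nLB/\epsilon)$ component evaluations, where $B$ is the Bregman radius. The condition number $\kappa$ of the distance-generating function enters only through logarithms. As an application, we obtain variance reduction for box-simplex games with no dependence on the dimension of the box. A lower bound for all randomized algorithms shows that our complexity is optimal up to logarithms and that a factor $\sqrt{\log\kappa}$ is necessary.
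\end{abstract}

\section{Introduction}
Let $X\subset\mathbb R^d$ be nonempty, compact and convex, let $h$ be convex and continuous on $X$, and let $F=\frac1n\sum_{i=1}^nF_i$ with $F_i:X\to\mathbb R^d$ and $n\ge2$. We seek $x^*\in X$ such that
\begin{equation}\label{vi}
\ip{F(x^*),x-x^*}+h(x)-h(x^*)\ge0\qquad\forall x\in X.
\end{equation}
The cost of a method is its number of evaluations of single components $F_i$. Its steps are measured by the Bregman distance $D$ of a function $\psi$, and $B$ bounds $D(x,x_0)$ on $X$.

Alizadeh, Yazdandoost Hamedani and Jalilzadeh \cite{AYJ} approach \eqref{vi} by combining a recursive estimator, a forward-reflected step and a retraction towards past iterates. As in the earlier work \cite{AM,YJ}, they fix a norm in which $\psi$ is $1$-strongly convex and assume
\begin{equation}\label{ms}
\tfrac1n\textstyle\sum_i\|F_i(x)-F_i(y)\|_*^2\le L^2\|x-y\|^2 .
\end{equation}
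For non-monotone problems they also ask that $\nabla\psi$ be $L_\psi$-Lipschitz.

Deterministic Bregman methods need no such norm. They compare the operator directly with the curvature of $\psi$, which is how they handle singular operators and the geometry of $\ell_\infty$. Passing through a fixed norm can inflate $L$ by a power of $L_\psi$ and cancel the gain from variance reduction. We therefore ask:
\begin{center}
\emph{Does variance reduction survive if \eqref{ms} holds only in the local norms defined by $\nabla^2\psi$?}
\end{center}
We show that it does. One obstacle is that mini-batches behave differently in this setting: the error of a batch of size $m$ can be of order $\sqrt n/m$ instead of $1/\sqrt m$ (Remark~\ref{rem:batch}). A second is that the usual martingale treatment of the supremum in the gap function relies on the fixed norm.

\subsection{Related work}
\noindent\textbf{Fixed norm.} The complexity $O(n+\sqrt nLB/\epsilon)$ was obtained for matrix games in \cite{CJST}, for saddle point problems in \cite{YJ}, and for monotone VIs in \cite{AM}. Lower bounds appear in \cite{HXZ}. The later Bregman methods \cite{AYJ,Pich,Dvu} also work with a fixed norm. See \cite{Zhou} for recent work on finite-sum monotone inclusions.

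\noindent\textbf{No fixed norm, exact operator.} Rates of order $1/\epsilon$ are known under relative smoothness \cite{BBT,LFN}, local-norm continuity \cite{ABM}, relative Lipschitzness \cite{CST} and area convexity \cite{Sh,JT}. On a finite sum, each iteration of these methods costs $n$ evaluations. Lower bounds for a single relatively smooth function are proved in \cite{DTAB,AO}.

\noindent\textbf{No fixed norm, sampled operator.} The closest results concern minimization with individually smooth components. Dragomir, Even and Hendrikx \cite{DEH} analyze Bregman SAGA and SVRG through a gain function, and their general bound on this gain is linear in the condition number of $\psi$. Zhang \cite{Zh} finds stationary points when $\nabla^2\psi$ is uniformly well conditioned on small sets. Sidford and Tian \cite{ST} give coordinate methods tailored to $\ell_\infty$ regression. We know of no earlier variance-reduced guarantee for general monotone VIs under relative Lipschitzness or area convexity.

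\begin{table}[h]
\centering
\caption{Complexity for monotone VIs, up to constant factors. Here $\kappa\le L_\psi$.}
\begin{tabular}{|c|c|c|}\hline
Assumption & Ref & Complexity\\\hline
Fixed norm, \eqref{ms} & \cite{AM,AYJ} & $n+\sqrt n\,LB/\epsilon$\\
Relative Lipschitzness & \cite{CST} & $nLB/\epsilon$\\\hline
Local mean-square & \cite{AM}, by comparing norms & $n+\mathrm{poly}(\kappa)\sqrt n\,LB/\epsilon$\\
Local mean-square & Theorem~\ref{thm:mono} & $(n+\sqrt n\,LB/\epsilon)\,\mathrm{polylog}(n\kappa LB/\epsilon)$\\\hline
Lower bound & Theorem~\ref{thm:lower} & $n+\sqrt{n\min\{n,\log\kappa\}}\,LB/\epsilon$\\\hline
\end{tabular}
\end{table}

\subsection{Contribution}
Our main tool is a substitute for the variance bound that is stated in Bregman distances alone (Lemma~\ref{lem:batch}). If $e$ is the error of a batch estimate of $F(y)-F(w)$ from $m$ components, then
\[
\E\max_{z\in X}\big\{\ip{e,z}-t\,[D(z,w)+D(z,y)]\big\}\le0
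\quad\text{for some}\quad t=O\big(L\sqrt{n\log(1+\kappa)}/m\big).
\]
The slow rate $\sqrt n/m$ turns out to suffice if estimation and retraction run on $O(\log n)$ time scales at once. The resulting method gives the bound in the table for the strong gap function (Theorem~\ref{thm:mono}). It also converges linearly on a non-monotone class (Theorem~\ref{thm:lin}). If the local Lipschitz bound holds with a moment $p>2$ and $F$ is the gradient of a convex function, our upper and lower bounds agree up to constants (Remark~\ref{rem:tight}).

Several ingredients are borrowed. The reflected step is from \cite{MT}, and retraction is from \cite{YJ,AM,AYJ}. The estimator is the nested form \cite{ZXG} of the recursive idea behind SPIDER \cite{Fang}. Bounding a Gaussian supremum through the Hessian of a smoothed support function is familiar from online learning \cite{ALST}.

\subsection{Application}
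\textbf{Box-simplex games.} Let $A=\frac1n\sum_iA_i$, where each $A_i\in\mathbb R^{d_2\times d_1}$ is accessed through products with $A_i$ and $A_i^\top$. Consider
\begin{equation}\label{game}
\min_{a\in[-1,1]^{d_1}}\ \max_{y\in\Delta_{d_2}}\ \ip{y,Aa-c},
\end{equation}
which includes box-constrained $\ell_\infty$ regression. Suppose we know a nonnegative matrix $W$ with $\frac1n\sum_i(A_i)_{jk}^2\le W_{jk}^2$ for all $j,k$, and let $\rho$ be its largest row sum. Sherman's method \cite{Sh} uses $\widetilde O(n\rho/\epsilon)$ products. Methods based on \eqref{ms} lose a power of $d_1$, because a function that is $1$-strongly convex in $\ell_\infty$ has range at least $d_1/2$ on the box \cite{ST}. Corollary~\ref{cor:game} gives $\widetilde O(n+\sqrt n\rho/\epsilon)$ products, independently of $d_1$.

\subsection{Organization of the paper}
Section~\ref{sec:pre} contains the geometric and probabilistic tools. Section~\ref{sec:alg} presents the assumption, the method and a one-step analysis. Section~\ref{sec:conv} proves the upper bounds, and Section~\ref{sec:low} proves the lower bound.

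\section{Preliminaries}\label{sec:pre}
\begin{definition}
Let $\psi$ be twice continuously differentiable on an open convex set containing $X$, with $\nabla^2\psi\succ0$ on $X$. Put $D(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y),x-y}$ and
\[
\|v\|_x^2=\ip{\nabla^2\psi(x)v,v},\qquad \|g\|_{x,*}^2=\ip{g,\nabla^2\psi(x)^{-1}g}.
\]
Fix $\kappa\ge1$ with $\|v\|_x^2\le\kappa\|v\|_y^2$ for all $x,y\in X$ and all $v$, and put $\Lambda=4\log(1+\kappa)$. Given $x_0\in X$, let $B\ge\max_{x\in X}D(x,x_0)$.
\end{definition}

We use three standard facts. The first two are Taylor's formula and the three-point identity:
\begin{gather}
D(y+v,y)=\int_0^1(1-s)\|v\|_{y+sv}^2\,ds,\label{taylor}\\
\ip{\nabla\psi(y)-\nabla\psi(x),x-u}=D(u,y)-D(u,x)-D(x,y).\label{three}
\end{gather}
The third follows from \eqref{three} and first-order optimality. If $\lambda_l>0$ and $x^+$ minimizes $\ip{v,x}+h(x)+\sum_l\lambda_lD(x,w^l)$ on $X$, then for all $u\in X$
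\begin{equation}\label{prox}
\ip{v,x^+-u}+h(x^+)-h(u)\le\sum_l\lambda_l\big[D(u,w^l)-D(u,x^+)-D(x^+,w^l)\big].
\end{equation}

The next function collects at a point $z$ the curvature of $\psi$ along the whole segment from $w$ to $z$. It appears only in the analysis.

\begin{definition}
Let $\omega(s)=1-s+1/\kappa$. For $w\in X$ define
\[
\Phi_w(z)=\int_0^1\frac{D(w+s(z-w),w)}{s^2\,\omega(s)}\,ds .
\]
\end{definition}

\begin{lemma}\label{lem:phi}
The function $\Phi_w$ is twice continuously differentiable. For $z\in X$ and $\gamma(s)=w+s(z-w)$:
\begin{enumerate}
\item[(a)] $\ip{\nabla^2\Phi_w(z)u,u}=\int_0^1\|u\|_{\gamma(s)}^2\,\omega(s)^{-1}ds$ for all $u$;
\item[(b)] $0\le\Phi_w(z)\le\Lambda D(z,w)$;
\item[(c)] $\int_0^1\omega(s)\|z-w\|_{\gamma(s)}^2\,ds\le3D(z,w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $z\mapsto s^{-2}D(w+s(z-w),w)$ has value and gradient zero at $w$. Its Hessian is $\nabla^2\psi(\gamma(s))$, which is locally bounded uniformly in $s$. Differentiation under the integral gives (a).

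Convexity gives $D(\gamma(s),w)\le sD(z,w)$, and \eqref{taylor} gives $D(\gamma(s),w)\le\kappa s^2D(z,w)$. With $a=1/\kappa$, part (b) follows from
\[
\int_0^1\frac{\min\{1/s,\kappa\}}{\omega(s)}\,ds\le\int_0^1\frac{2\,ds}{(s+a)(1-s+a)}=\frac{4\log(1+\kappa)}{1+2a}.
\]
By \eqref{taylor}, the integral in (c) equals $D(z,w)+\kappa^{-1}\int_0^1\|z-w\|_{\gamma(s)}^2ds$. The second term is at most $\min_s\|z-w\|^2_{\gamma(s)}\le2D(z,w)$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $V$ be convex and continuously differentiable on $X$. Let $\Psi$ be twice continuously differentiable, with $\nabla^2\Psi\succ0$ and $0\le\Psi\le\Lambda V$ on $X$. Suppose that $a_1,\dots,a_m\in\mathbb R^d$ and $\sigma>0$ satisfy
\[
\textstyle\sum_j\ip{a_j,\nabla^2\Psi(z)^{-1}a_j}\le\sigma^2V(z)\qquad\forall z\in X.
\]
If $G=\sum_jg_ja_j$ with independent standard Gaussian $g_j$, then
\[
\E\max_{z\in X}\{\ip{G,z}-2\sigma\sqrt\Lambda\,V(z)\}\le0 .
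\]
\end{lemma}
\begin{proof}
Put $\alpha=\sigma/\sqrt\Lambda$, and let $z(\theta)$ maximize $\ip{\theta,z}-\alpha\Psi(z)-\sigma\sqrt\Lambda V(z)$ on $X$. Since $0\le\alpha\Psi\le\sigma\sqrt\Lambda V$, the maximum in the statement is at most $\ip{G,z(G)}-\sigma\sqrt\Lambda V(z(G))$.

Adding the optimality conditions at $\theta$ and $\theta'$, and using the convexity of $V$, gives
\[
\ip{\theta'-\theta,z(\theta')-z(\theta)}\ge\alpha\ip{\nabla\Psi(z(\theta'))-\nabla\Psi(z(\theta)),z(\theta')-z(\theta)}.
\]
Hence $z(\cdot)$ is Lipschitz. The derivative $\dot z_j=\partial z(G)/\partial g_j$ therefore exists almost surely, and the same inequality gives $\ip{a_j,\dot z_j}\ge\alpha\ip{\nabla^2\Psi(z(G))\dot z_j,\dot z_j}$. By Cauchy--Schwarz, this forces
\[
\ip{a_j,\dot z_j}\le\alpha^{-1}\ip{a_j,\nabla^2\Psi(z(G))^{-1}a_j}.
\]
Gaussian integration by parts now yields
\[
\E\ip{G,z(G)}=\sum_j\E\ip{a_j,\dot z_j}\le\frac{\sigma^2}{\alpha}\E V(z(G))=\sigma\sqrt\Lambda\,\E V(z(G)).\qedhere
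\]
\end{proof}

\section{Algorithmic Framework}\label{sec:alg}
The following assumption is in force throughout Sections~\ref{sec:alg} and~\ref{sec:conv}. The case $p=2$ is the weakest and is our main concern.

\begin{assumption}\label{as}
Each $F_i$ is Lipschitz on $X$, with an arbitrary constant. There are $p\in[2,\infty]$ and $L>0$ such that, for every segment $\gamma(s)=y+sv$, $s\in[0,1]$, in $X$ and almost every $s$,
\[
\Big(\frac1n\sum_{i=1}^n\|(F_i\circ\gamma)'(s)\|_{\gamma(s),*}^p\Big)^{1/p}\le L\|v\|_{\gamma(s)} .
\]
For $p=\infty$ the left side is the maximum over $i$.
\end{assumption}

\begin{remark}
For continuously differentiable components and $p=2$, the assumption holds if $\frac1n\sum_i\|\nabla F_i(x)v\|_{x,*}^2\le L^2\|v\|_x^2$. To compare it with earlier conditions, pass to the affine hull of $X$.

If $\psi$ is $1$-strongly convex in $\|\cdot\|$, then $\|\cdot\|\le\|\cdot\|_x$ and $\|\cdot\|_{x,*}\le\|\cdot\|_*$. So \eqref{ms} implies Assumption~\ref{as} with $p=2$ and the same $L$.

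Relative Lipschitzness \cite{CST} and area convexity \cite{Sh,JT} bound $\ip{F_i(x)-F_i(y),x-z}$ by
\[
L[D(x,y)+D(z,x)]\qquad\text{and}\qquad L[\psi(x)+\psi(y)+\psi(z)-3\psi(\tfrac{x+y+z}3)],
\]
respectively. Take $y=x-tv$ and $z=x-tu$, and let $t\to0$. For continuously differentiable $F_i$, either bound gives $\ip{\nabla F_i(x)v,u}\le\frac L2(\|v\|_x^2+\|u\|_x^2)$. This is Assumption~\ref{as} with $p=\infty$.
\end{remark}

\begin{definition}
For $1\le m\le n$, split $\{1,\dots,n\}$ into nonempty sets $I_1,\dots,I_m$ of size at most $2n/m$. A \emph{batch of size $m$} is a set $S=\{i_1,\dots,i_m\}$, with the $i_j$ independent and $i_j$ uniform in $I_j$. Its operator is $F_S=\sum_j\frac{|I_j|}nF_{i_j}$, so that $\E F_S=F$.
\end{definition}

Put $\nu=\frac12-\frac1p$, $\tau=3L\sqrt\Lambda$ and $J=\lceil\frac12\log_2n\rceil$. The method has levels $l=0,\dots,J+1$, with periods, batch sizes and error levels
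\[
q_l=\lceil2^{J-l}\rceil,\qquad m_l=\lceil n2^{-l(1+\nu)}\rceil,\qquad t_l=\frac{6\tau}{\sqrt n}\,2^{l(1-\nu^2)} .
\]
The retraction weights are
\[
\lambda_l=3t_l\quad(l<J),\qquad\lambda_J=3t_J+2\tau,\qquad\lambda_{J+1}=t_{J+1}+\tau .
\]
Level $l$ keeps a past iterate $w^l$ as its anchor. For $l\ge1$ it also keeps an estimate $d^l$ of $F(w^l)-F(w^{l-1})$. Each step is pulled towards all the anchors.

\begin{algorithm}[h]
\caption{Multiscale forward-reflected-backward method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in X$ and $K\ge1$. Set $x_j=x_0$ for $j<0$.
\FOR{$k=0,\dots,K-1$}
\FOR{each $l\in\{0,\dots,J+1\}$ such that $q_l$ divides $k$, in increasing order}
\STATE If $l\le J$, set $w^l\gets x_j$ with $j$ uniform in $\{k-q_l+1,\dots,k\}$. Otherwise set $w^l\gets x_{k-1}$.
\STATE If $l=0$, set $d^0\gets F(w^0)$. Otherwise draw a fresh batch $S$ of size $m_l$ and set $d^l\gets F_S(w^l)-F_S(w^{l-1})$.
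\ENDFOR
\STATE $v_k\gets d^0+d^1+\dots+d^J-d^{J+1}$
\STATE $x_{k+1}\gets\argmin_{x\in X}\{\ip{v_k,x}+h(x)+\sum_{l=0}^{J+1}\lambda_lD(x,w^l)\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The sum $\sum_l\lambda_lD(\cdot,w^l)$ is a multiple of $\psi$ plus an affine function, so the update is one ordinary Bregman proximal step. Write $w_k^l$ and $d_k^l$ for the values used at step $k$. Then $w_k^J=x_k$ and $w_k^{J+1}=x_{k-1}$. Level $l$ is refreshed whenever level $l-1$ is, so $d_k^l$ always refers to the current pair of anchors.

The next three lemmas turn Assumption~\ref{as} into statements about Bregman distances.

\begin{lemma}\label{lem:loc}
For $w,z\in X$ there are numbers $E_i(z,w)\ge0$ such that, for every vector $u$ and every set $S$ of $m$ indices,
\begin{align*}
\ip{F_i(z)-F_i(w),u}^2&\le E_i(z,w)\ip{\nabla^2\Phi_w(z)u,u},\\
\textstyle\sum_{i\in S}E_i(z,w)&\le3m(n/m)^{2/p}L^2D(z,w).
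\end{align*}
In particular, $\ip{F(z)-F(w),u}^2\le3L^2D(z,w)\ip{\nabla^2\Phi_w(z)u,u}$.
\end{lemma}
\begin{proof}
With $\gamma(s)=w+s(z-w)$, let $E_i(z,w)=\int_0^1\omega(s)\|(F_i\circ\gamma)'(s)\|^2_{\gamma(s),*}ds$. The first inequality follows from Cauchy--Schwarz and Lemma~\ref{lem:phi}(a). H\"older's inequality and Assumption~\ref{as} give
\[
\sum_{i\in S}\|(F_i\circ\gamma)'(s)\|_{\gamma(s),*}^2\le m^{1-2/p}n^{2/p}L^2\|z-w\|_{\gamma(s)}^2 .
\]
Lemma~\ref{lem:phi}(c) then gives the second inequality. For the last claim, take $m=n$ and use Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:three}
For all $w,x,z\in X$,
\[
|\ip{F(x)-F(w),z-x}|\le\tau\,[D(x,w)+D(z,w)+D(z,x)].
\]
\end{lemma}
\begin{proof}
Put $u=z-x$, $y_r=x+ru$ and $U=D(x,w)+D(z,w)$. Then
\[
\ip{F(x)-F(w),u}=\int_0^16r(1-r)\ip{F(y_r)-F(w),u}\,dr-\int_0^16r(1-r)\ip{F(y_r)-F(x),u}\,dr .
\]
Assumption~\ref{as} gives $|\ip{F(y_r)-F(x),u}|\le L\int_0^r\|u\|^2_{y_s}ds$. So the second integral has absolute value at most
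\[
L\int_0^1(1-s)^2(1+2s)\|u\|_{y_s}^2\,ds\le\tfrac98LD(z,x)\le\tau D(z,x).
\]
For the first integral, let $\phi(r)=\Phi_w(y_r)\ge0$. Convexity gives $\int_0^16r(1-r)D(y_r,w)dr\le U/2$. Integration by parts and Lemma~\ref{lem:phi}(b) give
\[
\int_0^1r(1-r)\phi''(r)\,dr=\phi(0)+\phi(1)-2\int_0^1\phi(r)\,dr\le\Lambda U.
\]
By Lemma~\ref{lem:loc} and Cauchy--Schwarz, the first integral has absolute value at most $(3L^2U/2)^{1/2}(6\Lambda U)^{1/2}=\tau U$.
\end{proof}

\begin{lemma}\label{lem:batch}
Fix $w,y\in X$, let $S$ be a batch of size $m$, and put $e=F_S(y)-F_S(w)-F(y)+F(w)$. If $t\ge\frac{6\tau}{\sqrt n}(n/m)^{1-\nu}$, then for either sign
\[
\E\max_{z\in X}\big\{\pm\ip{e,z}-t\,[D(z,w)+D(z,y)]\big\}\le0 .
\]
\end{lemma}
\begin{proof}
Let $V=D(\cdot,w)+D(\cdot,y)$, and consider the convex function $\Upsilon(\theta)=\max_{z\in X}\{\ip{\theta,z}-tV(z)\}$. Put $\Delta_i=F_i(y)-F_i(w)$ and $b_j=\frac{|I_j|}n\Delta_{i_j}$, so that $e=\sum_j(b_j-\E b_j)$.

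Let $b_j'$ be independent copies of the $b_j$. Let $g_j$ be independent standard Gaussians, with signs $\varsigma_j$. Jensen's inequality, symmetry and $\E|g_j|=\sqrt{2/\pi}$ give
\[
\E\Upsilon(\pm e)\le\E\Upsilon\Big(\sum_j\varsigma_j(b_j-b_j')\Big)\le\E\Upsilon\Big(2\sum_j\varsigma_jb_j\Big)\le\E\Upsilon\Big(\sqrt{2\pi}\sum_jg_jb_j\Big).
\]

Condition on $S$ and let $\Psi=\Phi_w+\Phi_y$. By Lemma~\ref{lem:phi}, $\nabla^2\Psi\succ0$ and $0\le\Psi\le\Lambda V$ on $X$. For \emph{every} $z\in X$ we can route the difference through $z$:
\[
\Delta_i=[F_i(z)-F_i(w)]-[F_i(z)-F_i(y)].
\]
Lemma~\ref{lem:loc} and Cauchy--Schwarz then give $\ip{\Delta_i,\nabla^2\Psi(z)^{-1}\Delta_i}\le E_i(z,w)+E_i(z,y)$. The indices $i_j$ are distinct, and $|I_j|/n\le2/m$. Hence the vectors $a_j=\sqrt{2\pi}\,b_j$ satisfy the hypothesis of Lemma~\ref{lem:gauss} with
\[
\sigma^2=24\pi L^2(n/m)^{2/p}/m .
\]
Since $2\sqrt{24\pi}<18$, we have $2\sigma\sqrt\Lambda\le t$. Lemma~\ref{lem:gauss} completes the proof.
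\end{proof}

\begin{remark}\label{rem:batch}
For $p=2$, the threshold in Lemma~\ref{lem:batch} decays like $\sqrt n/m$. To see why, take the negative entropy on $\{x\in\Delta_n:x_i\ge\frac1{2n}\ \forall i\}$ and $F_i(x)=\sqrt n\log(x_i)\,\mathbf e_i$. Assumption~\ref{as} holds with $p=2$ and $L=1$, and all Bregman distances are $O(\log n)$. Let $n$ be even, $w_i=1/n$, $y_i=(1+\frac12(-1)^i)/n$, and use groups of equal size $n/m\ge2$. Then $\|e\|_\infty$ is of order $\sqrt n/m$.
\end{remark}

We can now analyze one step. For $u\in X$ put
\[
\mathcal R_k(u)=\ip{F(x_k),x_k-u}+h(x_k)-h(u),\qquad Q_k=\ip{F(x_k)-F(x_{k-1}),x_k-u}.
\]

\begin{lemma}\label{lem:step}
For every deterministic $u\in X$ and every $k\ge0$,
\begin{align*}
\E\mathcal R_{k+1}(u)\le{}&\E\big[Q_{k+1}-Q_k+\tau D(x_k,x_{k-1})-\tau D(x_{k+1},x_k)\big]\\
&+\sum_{l=0}^{J+1}\lambda_l\,\E\big[D(u,w_k^l)-D(u,x_{k+1})\big].
\end{align*}
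\end{lemma}
\begin{proof}
For $1\le l\le J$ let $e^l=d_k^l-F(w_k^l)+F(w_k^{l-1})$. Define $e^{J+1}$ in the same way but with the opposite sign. Then $v_k=2F(x_k)-F(x_{k-1})+\sum_{l=1}^{J+1}e^l$, and so
\begin{align*}
\mathcal R_{k+1}(u)={}&\big[\ip{v_k,x_{k+1}-u}+h(x_{k+1})-h(u)\big]+Q_{k+1}-Q_k\\
&-\ip{F(x_k)-F(x_{k-1}),x_{k+1}-x_k}-\textstyle\sum_{l=1}^{J+1}\ip{e^l,x_{k+1}-u}.
\end{align*}
Bound the bracket by \eqref{prox}, and bound the first term of the second line by Lemma~\ref{lem:three}.

The batch behind $e^l$ was drawn after its two anchors were fixed. Conditionally on the history before that draw, $\ip{e^l,u}$ has mean zero and Lemma~\ref{lem:batch} applies with $t=t_l$. That lemma bounds a maximum over $z$, so it covers $z=x_{k+1}$ even though $x_{k+1}$ depends on $e^l$. Thus
\[
-\E\ip{e^l,x_{k+1}-u}\le t_l\,\E\big[D(x_{k+1},w_k^l)+D(x_{k+1},w_k^{l-1})\big].
\]
Finally, collect the coefficients of $D(x_{k+1},w_k^l)$, using $t_{l+1}\le2t_l$. For $l<J$ the coefficient is at most $t_l+t_{l+1}-\lambda_l\le0$. For $l=J$ it is $t_J+t_{J+1}+\tau-\lambda_J\le-\tau$. For $l=J+1$ it is $t_{J+1}+\tau-\lambda_{J+1}=0$.
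\end{proof}

\section{Convergence Analysis}\label{sec:conv}
Define
\[
H=\sum_{l=0}^{J+1}2^{-l\nu^2},\qquad\Gamma=156\,HL\sqrt\Lambda .
\]
We always have $H=O(\log n)$. For $p>2$, $H$ is bounded by a constant that depends only on $p$. The basic estimate requires no monotonicity.

\begin{theorem}\label{thm:reg}
Algorithm~\ref{alg} makes $K$ proximal steps and $O(n+H\sqrt n\,K)$ component evaluations. For every $u\in X$,
\[
\sum_{k=1}^K\E\mathcal R_k(u)\le\Gamma D(u,x_0).
\]
\end{theorem}
\begin{proof}
Sum Lemma~\ref{lem:step} over $k=0,\dots,K-1$. For $l\le J$, each anchor is used at most $q_l$ times. The first anchor is $x_0$, and each later one is uniform among the preceding $q_l$ iterates. Hence
\[
\sum_{k=0}^{K-1}\E\big[D(u,w_k^l)-D(u,x_{k+1})\big]\le q_lD(u,x_0).
\]
For $l=J+1$ the same sum equals $2D(u,x_0)-\E[D(u,x_{K-1})+D(u,x_K)]$.

The other terms telescope to $\E[Q_K-\tau D(x_K,x_{K-1})]$. By Lemma~\ref{lem:three}, this is at most $\tau\E[D(u,x_{K-1})+D(u,x_K)]$, which is absorbed because $\lambda_{J+1}\ge\tau$. Since $2^J\le2\sqrt n$, the total coefficient of $D(u,x_0)$ is
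\[
\sum_{l\le J}\lambda_lq_l+2\lambda_{J+1}\le48\tau H+4\tau\le\Gamma .
\]

Level $l$ is refreshed at most $1+K2^l/\sqrt n$ times, at a cost of at most $2m_l$ each time. The evaluation count follows from $\sum_lm_l=O(n)$ and $\sum_l2^lm_l\le nH+2^{J+2}=O(nH)$.
\end{proof}

\subsection{Non-monotone VI}
A one-point condition is enough for linear convergence.

\begin{theorem}\label{thm:lin}
Suppose that $x^*\in X$ and $\mu>0$ satisfy
\begin{equation}\label{minty}
\ip{F(x),x-x^*}+h(x)-h(x^*)\ge\mu D(x^*,x)\qquad\forall x\in X.
\end{equation}
Let $y_0=x_0$. Obtain $y_{j+1}$ by running Algorithm~\ref{alg} from $y_j$ with $K=\lceil2\Gamma/\mu\rceil$ and choosing one of $x_1,\dots,x_K$ uniformly at random. Then $\E D(x^*,y_j)\le2^{-j}D(x^*,x_0)$, and each run costs $O(n+H^2\sqrt{n\Lambda}\,L/\mu)$ evaluations.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reg} with $u=x^*$, conditionally on $y_j$. Together with \eqref{minty} it gives $\mu K\,\E[D(x^*,y_{j+1})\mid y_j]\le\Gamma D(x^*,y_j)$. The cost follows from Theorem~\ref{thm:reg} and $H\sqrt n=O(n)$.
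\end{proof}

\subsection{Monotone VI}
We measure accuracy by the strong gap
\[
\mathcal G(x)=\max_{u\in X}\{\ip{F(x),x-u}+h(x)-h(u)\}.
\]
For monotone $F$ it dominates the weak gap $\mathcal G_w$ used in \cite{AYJ}, in which $F(u)$ replaces $F(x)$. Theorem~\ref{thm:reg} treats one deterministic $u$ at a time, so it does not bound either gap directly. We instead approximate one deterministic point, the solution of a regularized problem, to accuracy $1/\mathrm{poly}(\kappa)$. A crude comparison of norms then costs only a logarithm.

\begin{theorem}\label{thm:mono}
Let $F$ be monotone and $0<\epsilon\le LB$. One can compute $\hat x\in X$ with $\E\mathcal G(\hat x)\le\epsilon$ using
\[
O\Big(\Big(n+H^2\sqrt{n\log(1+\kappa)}\,\frac{LB}\epsilon\Big)\log\frac{2\kappa LB}\epsilon\Big)
\]
component evaluations and $O\big(H\sqrt\Lambda\,\frac{LB}\epsilon\log\frac{2\kappa LB}\epsilon\big)$ Bregman proximal steps. The components need not be monotone.
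\end{theorem}
\begin{proof}
Put $\mu=\epsilon/(2B)$ and $F^\mu_i=F_i+\mu(\nabla\psi-\nabla\psi(x_0))$. These operators satisfy Assumption~\ref{as} with constant $2L$. Let $F^\mu$ be their mean, and let $x_\mu$ solve \eqref{vi} for $F^\mu$. Such a point exists by Brouwer's theorem, applied to the proximal step. Monotonicity of $F$ gives
\[
\ip{F^\mu(x),x-x_\mu}+h(x)-h(x_\mu)\ge\mu\ip{\nabla\psi(x)-\nabla\psi(x_\mu),x-x_\mu}\ge\mu D(x_\mu,x).
\]
Apply Theorem~\ref{thm:lin} to $F^\mu$ with $j=\lceil2\log_2(96\kappa^4LB/\epsilon)\rceil$ runs. Write $y=y_j$ and return
\[
\hat x=\argmin_{x\in X}\{\ip{F^\mu(y),x}+h(x)+LD(x,y)\}.
\]
This has the stated cost.

To bound the gap, let $\|\cdot\|=\|\cdot\|_{x_0}$ and $T=F^\mu-L\nabla\psi$. In this norm $\psi$ is $\kappa^{-1}$-strongly convex, and $|\ip{T(x)-T(x'),u}|\le3L\kappa\|x-x'\|\|u\|$. Optimality of $\hat x$ reads
\begin{equation}\label{last}
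\ip{T(y)+L\nabla\psi(\hat x),\hat x-u}+h(\hat x)-h(u)\le0\qquad\forall u\in X.
\end{equation}
Take $u=x_\mu$ and add the VI for $x_\mu$, tested at $\hat x$. This gives
\[
(L/\kappa)\|\hat x-x_\mu\|^2\le\ip{T(x_\mu)-T(y),\hat x-x_\mu}.
\]
Therefore $\|\hat x-x_\mu\|\le3\kappa^2\|y-x_\mu\|$ and $\|\hat x-y\|\le4\kappa^2\sqrt{2\kappa D(x_\mu,y)}$. Also, $\|\hat x-u\|\le2\sqrt{2\kappa B}$ for every $u\in X$. Using \eqref{last} again,
\[
\ip{F^\mu(\hat x),\hat x-u}+h(\hat x)-h(u)\le\ip{T(\hat x)-T(y),\hat x-u}\le48L\kappa^4\sqrt{B\,D(x_\mu,y)} .
\]
By \eqref{three}, $\ip{F(\hat x)-F^\mu(\hat x),\hat x-u}\le\mu D(u,x_0)\le\epsilon/2$. Both bounds hold for all $u$ simultaneously. Hence $\E\mathcal G(\hat x)\le\epsilon/2+48\kappa^4LB\,2^{-j/2}\le\epsilon$.
\end{proof}

\begin{corollary}\label{cor:grad}
Let $F=\nabla f$ with $f$ convex. Then a point $\bar x$ with $\E(f+h)(\bar x)-\min_X(f+h)\le\epsilon$ can be computed with $O(n+H^2\sqrt{n\log(1+\kappa)}\,LB/\epsilon)$ evaluations.
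\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:reg} with $K=\lceil\Gamma B/\epsilon\rceil$ and $u$ a minimizer, and let $\bar x=\frac1K\sum_{k=1}^Kx_k$.
\end{proof}

\begin{corollary}\label{cor:game}
For $0<\epsilon\le\rho$, the game \eqref{game} can be solved to expected duality gap $\epsilon$ with $\widetilde O(n+\sqrt n\rho/\epsilon)$ products with single matrices $A_i$ or $A_i^\top$. The hidden factor is polylogarithmic in $n$, $d_2$ and $(\rho+\|c\|_\infty)/\epsilon$.
\end{corollary}
\begin{proof}
Discard the variables $a_k$ whose column of $W$ is zero. Put $\zeta=\epsilon/(4(\rho+\|c\|_\infty))$, and let $X$ be the product of the box with $\{y\in\Delta_{d_2}:y_j\ge\zeta/d_2\ \forall j\}$. Take $h=0$, $F_i(a,y)=(A_i^\top y,\,c-A_ia)$, and a regularizer of Sherman's form \cite{Sh}:
\[
\psi(a,y)=\sum_{j,k}W_{jk}y_ja_k^2+5\rho\sum_jy_j\log y_j .
\]
For a direction $v=(\alpha,\beta)$ let $P_y(v)=\sum_k(W^\top y)_k\alpha_k^2+\rho\sum_j\beta_j^2/y_j$. The inequality $4|a_k\alpha_k\beta_j|\le y_j\alpha_k^2+4\beta_j^2/y_j$ gives
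\[
P_y(v)\le\|v\|^2_{(a,y)}\le9P_y(v).
\]
So we may take $\kappa=9d_2/\zeta$. Starting from $a=0$ and uniform $y$, we may take $B=\rho(1+5\log d_2)$. By Minkowski's inequality and then Cauchy--Schwarz,
\[
\frac1n\sum_i\|\nabla F_i\,v\|_{(a,y),*}^2\le\sum_k\frac{(\sum_jW_{jk}|\beta_j|)^2}{(W^\top y)_k}+\frac1\rho\sum_jy_j\Big(\sum_kW_{jk}|\alpha_k|\Big)^2\le P_y(v).
\]
Thus Assumption~\ref{as} holds with $p=2$ and $L=1$. Here $\mathcal G$ is the duality gap on $X$, and Theorem~\ref{thm:mono} makes its expectation at most $\epsilon/2$. Restoring the full simplex adds at most $2\zeta(\rho+\|c\|_\infty)=\epsilon/2$. The proximal steps use $W$ but none of the $A_i$.
\end{proof}

\section{Lower Bound}\label{sec:low}
In this section $h=0$ and $F_i=\nabla f_i$. An algorithm knows $X$, $\psi$ and $x_0$, and it may be randomized. It adaptively queries pairs $(i,x)$ with $x\in X$, receives $f_i(x)$ and $\nabla f_i(x)$, and outputs $\hat x\in X$.

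\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $0<\epsilon\le LB$, and suppose that $\ell=\min\{n,\log\kappa\}\ge C\log(2nLB/\epsilon)$. Then there are a polytope $X$, a point $x_0\in X$ and a positive multiple $\psi$ of $-\sum_j\log x_j$, with parameters $\kappa$ and $B$, on which every algorithm with at most
\[
c\,\big(n+\sqrt{n\ell}\,LB/\epsilon\big)
\]
queries fails on some instance. On that instance Assumption~\ref{as} holds with $p=\infty$, the mean $f=\frac1n\sum_if_i$ is convex, and both $\E f(\hat x)-\min_Xf$ and $\E\mathcal G_w(\hat x)$ exceed $\epsilon$.
\end{theorem}

\noindent\textbf{Parameters.} Put
\[
\Theta=LB/\epsilon,\quad b=\lfloor\ell/4\rfloor,\quad r=2\big\lfloor\tfrac12\sqrt{n/b}\big\rfloor,\quad g=r^2,\quad\delta=\frac{rb}{4n}.
\]
Then $r\ge2$, $n/4\le bg\le n$, and $n\delta$ is of order $\sqrt{n\ell}$. The construction below is for the case $\delta\Theta\ge2000$.

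Choose $\mathcal C\subset\{\pm1\}^b$ with pairwise Hamming distances at least $b/4$ and $N=|\mathcal C|\ge e^{b/8}$. A maximal such set has this size by Hoeffding's inequality. Let $R=4\lfloor\delta\Theta/2000\rfloor$ and $M=16NR$. For $C$ large enough we have $b\ge12$, $n\ge1280$ and $N\ge16nR$. In particular, $nM\le N^2$.

\smallskip\noindent\textbf{Geometry.} Consider the tree of words of length at most $R$ over the alphabet $\mathcal C$. A unit flow is a vector $y\ge0$ with $y_\emptyset=1$ and $y_u=\sum_{v\in\mathcal C}y_{uv}$ at each internal node $u$. Let
\[
X=\{(1+My_u)_{u\ne\emptyset}:y\text{ a unit flow}\},\qquad\psi(x)=-\vartheta\sum_{u\ne\emptyset}\log x_u,\qquad\vartheta=\frac B{2MR}.
\]
The Hessians of $\psi$ on $X$ differ by a factor at most $(1+M)^2\le N^4\le e^{4b}\le\kappa$. For $x,x'\in X$ we have $D(x,x')\le\vartheta\sum_u[(x_u-1)+(x'_u-1)]=B$, so any $x_0\in X$ will do.

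Call a node $u$ \emph{active} at $x$ if $y_u>1/M$. Ancestors of active nodes are active, and each depth has at most $M$ active nodes.

\smallskip\noindent\textbf{Components.} Split the first $bg$ indices into $b$ groups of size $g$. Each internal node $u$ independently receives a \emph{table}. It consists of a uniform codeword $\xi(u)\in\mathcal C$ and signs $s_i(u)$, $i\le bg$. The signs are uniform subject to their sum over group $j$ being $r\xi_j(u)$ for each $j$.

Let $\varphi(t)=\int_1^t(\frac12-\frac1s)_+^2ds$. Then $\varphi(t)=0$ for $t\le2$, $0\le\varphi''(t)\le t^{-2}$, and $\varphi(t)\ge(t-4)/16$. Put $f_i=0$ for $i>bg$, and for $i$ in group $j$ put
\[
f_i(x)=L\vartheta\sum_{u\text{ internal}}\ \sum_{v\in\mathcal C}\tfrac12\big(\tfrac1r-s_i(u)v_j\big)\varphi(x_{uv}).
\]
The Hessians are diagonal and the coefficients lie in $[-1,1]$, so Assumption~\ref{as} holds with $p=\infty$. The answer to a query involves the table of $u$ only if $u$ is active, and then only through one sign. With $d_H$ the Hamming distance,
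\[
f(x)=L\vartheta\sum_u\sum_v\frac rn\,d_H(v,\xi(u))\,\varphi(x_{uv}),
\]
which is convex and nonnegative. Define the hidden path by $u_0=\emptyset$ and $u_{k+1}=u_k\xi(u_k)$. The unit flow along this path gives a point $x^*$ with $f(x^*)=0$.

\begin{lemma}\label{lem:bad}
If $u_R$ is not active at $\hat x$, then $f(\hat x)>3\epsilon$ and $\mathcal G_w(\hat x)>3\epsilon$.
\end{lemma}
\begin{proof}
At $x'=(\hat x+x^*)/2$, a flow of at least $\frac12-\frac1{2M}$ leaves the hidden path. It does so through at most $NR$ nodes $u_kv$ with $v\ne\xi(u_k)$. Each of these has coefficient at least $L\vartheta\delta$ in $f$. Hence
\[
f(x')\ge\frac{L\vartheta\delta}{16}\Big(\frac{M-1}2-3NR\Big)\ge\frac{L\vartheta\delta M}{64}=\frac{LB\delta}{128R}>3\epsilon .
\]
By convexity, $f(\hat x)\ge f(x')$ and $\mathcal G_w(\hat x)\ge\ip{\nabla f(x'),\hat x-x'}=\ip{\nabla f(x'),x'-x^*}\ge f(x')$.
\end{proof}

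\begin{lemma}\label{lem:info}
Suppose a deterministic procedure adaptively reads at most $T$ signs of one table. Then the mutual information between $\xi$ and the transcript is at most $5T/g$ nats.
\end{lemma}
\begin{proof}
We may assume that no sign is read twice. Reveal $\xi_j$ just before the procedure reads its $(g/4+1)$-th sign of group $j$. This only adds information, and it happens at most $4T/g$ times.

Define a reference law on transcripts as follows. The first $g/4$ signs of a group are drawn without replacement from a balanced urn of size $g$. A revealed bit is a fair coin. Later signs follow their true conditional law given that bit and the earlier signs; this is well defined because $(g-r)/2\ge g/4$.

The reference law does not depend on $\xi$. So the mutual information is at most the expected relative entropy of the true law given $\xi$ with respect to the reference law. We bound this by the chain rule. For an early sign, the reference probability of $+1$ lies in $[\frac13,\frac23]$, and the true probability differs from it by at most $\frac{2r}{3g}$. Bounding relative entropy by the $\chi^2$ divergence, such a sign contributes at most $\frac92(\frac{2r}{3g})^2=\frac2g$. A revealed bit contributes $\log2$, and later signs contribute nothing. The total is at most $(2+4\log2)T/g\le5T/g$.
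\end{proof}

Fix a deterministic algorithm and count its output as a last query. Let $T_k$ be the index of the first query at which $u_k$ is active, with $T_k=\infty$ if there is none. Then $1=T_0\le T_1\le\dots\le T_R$. Put $n'=\lfloor n/1280\rfloor$.

\begin{lemma}\label{lem:slow}
For $0\le k\le R-4$, we have $\mathbb P(T_{k+4}<T_k+n')\le\frac12$.
\end{lemma}
\begin{proof}
Condition on $u_k$ and on all tables outside the subtree rooted at $u_k$. The tables in this subtree keep their original independent laws. Answers before time $T_k$ do not involve them, so $T_k$ is determined. We may assume that it is finite.

Let $Y$ be the list of query points with indices in $[T_k,T_k+n')$, and let $k\le j<k+4$. Given $u_j$, the table at $u_j$ is independent of all other tables. Given those tables too, $Y$ is obtained by reading at most $n'$ of its signs. The chain rule and Lemma~\ref{lem:info} therefore give
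\[
I(u_{k+4};Y)=\sum_{j=k}^{k+3}I(\xi(u_j);Y\mid u_j)\le\frac{20n'}g\le\frac b{16}.
\]

The node $u_{k+4}$ is uniform among $N^4$ candidates, and $Y$ activates at most $n'M\le N^2$ of them. If $u_{k+4}$ and $Y$ were independent, the event in question would thus have probability at most $N^{-2}$. By data processing for relative entropy, its true probability is at most $(b/16+\log2)/\log N^2\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $\delta\Theta\ge2000$. Call $k\in\{0,4,\dots,R-4\}$ slow if $T_{k+4}\ge T_k+n'$. There are $R/4$ such indices $k$, and by Lemma~\ref{lem:slow} at least $R/8$ are slow in expectation. So with probability at least $1/3$, at least $R/16$ are slow. On that event $T_R\ge1+Rn'/16$.

If the algorithm makes fewer than $Rn'/16$ queries, its output therefore fails to activate $u_R$ with probability at least $1/3$. Averaging over the random seed gives the same conclusion for a randomized algorithm on some fixed instance. Lemma~\ref{lem:bad} then gives both error bounds. Finally, $Rn'$ is of order $n\delta\Theta$, which in this case is of order $n+\sqrt{n\ell}\,\Theta$.

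If $\delta\Theta<2000$, then $\sqrt{n\ell}\,\Theta=O(n)$, and it suffices to show that $n/2$ queries are too few. Take $X=[1,2]$, $\psi(x)=-B\log x$ and $x_0=1$. Let one uniformly chosen component be $\pm16n\epsilon x$, with a random sign, and let all others vanish. With probability at least $1/2$ this component is never queried. Given that event, both errors have mean $8\epsilon$. The two errors coincide for linear $f$, so on some fixed instance both have mean at least $4\epsilon$.
\end{proof}

\begin{remark}\label{rem:tight}
Fix $p>2$ and consider gradients of convex functions. The Bregman gradient method has error at most $LB/K$ after $K$ full gradients \cite{BBT,LFN}. Together with Corollary~\ref{cor:grad}, this shows that the complexity in the range of Theorem~\ref{thm:lower} is
\[
n+\sqrt{n\min\{n,\log\kappa\}}\;LB/\epsilon,
\]
up to constants that depend only on $p$. In particular, the fixed-norm bound $O(n+\sqrt nLB/\epsilon)$ cannot hold uniformly in $\psi$ under Assumption~\ref{as}.
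\end{remark}

\section{Conclusions}
A mean-square Lipschitz bound in the Hessian metric of $\psi$ is enough for variance reduction in monotone VIs. Ordinary Bregman steps achieve $\widetilde O(n+\sqrt nLB/\epsilon)$ evaluations, including in the area-convex geometry of box-simplex games, and some logarithmic dependence on $\kappa$ is necessary. Two logarithmic gaps remain. We do not know whether the factor $H^2=O(\log^2n)$ is needed when $p=2$, or whether the restart factor $\log(2\kappa LB/\epsilon)$ is needed for the gap function.

\end{document}
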